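\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cvd}{\overset{\mathcal{D}}{\rightarrow}}
\newcommand{\cvp}{\overset{\mathbb{P}}{\rightarrow}}

\title{Ordinary least squares for Hawkes processes:\\ a corrected central limit theorem with a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study least squares estimation of a Hawkes process whose kernel is a sum of exponentials. Poignard and Potiron (2026) state that their estimator is asymptotically normal around the true parameter for every fixed time increment. We show that this statement is false: the estimator is inconsistent for all increments but at most one. We prove that the central limit theorem holds around the population regression coefficient, for the same estimator, under the same condition and for every increment. The proof uses a triangular matrix acting on polynomials and the martingale central limit theorem. It needs no stationary version, coupling, mixing or ergodic theorem. Finally, the same argument shows that an explicit two-stage least squares estimator is asymptotically normal around the true parameter for every increment.
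\end{abstract}

\noindent\textbf{Keywords}: Central limit theorem; Hawkes processes; Martingale approximation; Ordinary least squares; Polynomial processes.

\section{Introduction}

The self-exciting process of \citet{hawkes} is a basic model for events that arrive in clusters. It is a counting process $N$ with intensity
\[
\lambda_s=\nu+\int_{(0,s)}h(s-a)\,dN_a .
\]
When the kernel $h$ is a combination $\sum_k\alpha_kh_k$ of known functions, the intensity is linear in $\theta=(\nu,\alpha')'$, which suggests estimation by least squares.

Several versions of this idea are available. A continuous-time contrast is used in \citet{reynaud}, \citet{hansen} and \citet{bacry}. For kernels with compact support, \citet{davis} prove asymptotic normality for a class of estimating equations that includes this contrast. \citet{kirchner} regresses bin counts on their past, and treats this regression as an approximation that improves as the bins shrink. For bins of fixed length, \citet{cheysson} obtain asymptotic normality with a spectral method.

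This paper concerns the estimator of \citet{pp}, hereafter PP. They regress the counts in bins of fixed length $\Delta$ on exponentially weighted counts. Their main result (Theorem 4.1 in PP) is a central limit theorem around the true parameter $\theta^*$. Their argument, the only one we know of, builds a stationary version of $N$, asserts mixing and mixingale properties by reference to \citet{clinet} and later work, and applies Theorem 5.17 in \citet{white2001}.

\emph{That theorem is false as stated, so we prove corrected versions of it.} The regression error at $\theta^*$ is not centered. For example, take $\Delta=1$, $\nu^*=1$ and $h(s)=e^{-s}/2$. The mean count tends to $2$ and the mean regressor to $2(1-e^{-1})$, so the mean error tends to $e^{-1}$. We obtain three results. First, the estimator of PP is asymptotically normal around the population regression coefficient $\theta_\Delta$, with a positive definite variance, for every $\Delta>0$ (see Theorem \ref{thclt}). Second, $\theta_\Delta\neq\theta^*$ except for at most one value of $\Delta$ (see Proposition \ref{propbias}). Third, the conclusion sought in PP holds for every $\Delta>0$ for a two-stage least squares estimator (see Theorem \ref{thtwo}).

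The proofs rest on one observation. Each summand in the normal equations is a polynomial in the bin count and in the state of the process at the two ends of the bin. Conditional expectation acts on polynomials of bounded degree as a finite block triangular matrix. Summing a geometric series of matrices writes the summand as a constant, plus a martingale difference, plus a telescoping term. The martingale difference is again a polynomial. This single identity therefore gives the law of large numbers, the central limit theorem and a formula for the variance from which its positivity can be read.

The ingredients are known. The matrix formula for moments is that of polynomial processes (see \citealp{cuchiero}, and \citealp{assefa} for exponential decay under a stable generator matrix). For Hawkes processes, moments are computed from the generator in \citet{errais} and \citet{dafonseca}, and the triangular structure is exploited in \citet{daw}. The martingale decomposition is due to \citet{gordin}. A central limit theorem for affine point processes is given in \citet{zhang}. Centering a misspecified regression at its population coefficient is classical (see \citealp{white1980}), and the two-stage estimator solves a martingale estimating equation in the sense of \citet{bibby}. Our contribution is the correction, and the combination of these ideas into a short complete proof.

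Section \ref{secsetting} describes the model and Section \ref{secestimation} the estimators. The theorems are stated in Section \ref{sectheory}. Section \ref{secimplementation} examines the variant that PP use numerically, and Section \ref{secconclusion} concludes. The proofs are in Appendix \ref{secproofs}.

\section{Setting: Hawkes processes with exponential kernels}
\label{secsetting}

Let $N$ be a simple point process on $\R^+=[0,\infty)$ with $N_0=0$ and natural filtration $\{\F_s\}$. Given known decay rates $b_1,\ldots,b_{n_h}$, the state $R_s\in(\R^+)^{n_h}$ has components
\[
R_{s,k}=\int_{(0,s]}e^{-b_k(s-a)}\,dN_a .
\]
We suppose that $N$ has intensity
\begin{equation}
\label{intensity}
\lambda_s=\nu^*+(\alpha^*)'R_{s-},
\end{equation}
where a prime denotes transposition. The unknown parameter $\theta^*=(\nu^*,(\alpha^*)')'$ has dimension $n=1+n_h$. We write $A_s=N_s-\int_0^s\lambda_a\,da$ for the compensated process.

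PP also ask that the first event occur before a deterministic time almost surely. Under (\ref{intensity}), the probability of no event up to time $s$ is $e^{-\nu^*s}>0$. No process in the model meets this requirement, and we omit it.

\section{Parametric estimation based on least squares}
\label{secestimation}

Fix $\Delta>0$. For $t=1,2,\ldots$, let $y_t$ be the number of events in the bin $I_t=((t-1)\Delta,t\Delta]$. The regressor is $x_t=(1,x_{t,1},\ldots,x_{t,n_h})'$, where
\begin{equation}
\label{defx}
x_{t,k}=\int_{I_t}e^{-b_k(t\Delta-s)}\,dN_s=R_{t\Delta,k}-e^{-b_k\Delta}R_{(t-1)\Delta,k}.
\end{equation}
The ordinary least squares estimator of PP is
\begin{equation}
\label{defols}
\widehat\theta_T=\Big(\sum_{t=1}^Tx_tx_t'\Big)^{-1}\sum_{t=1}^Tx_ty_t .
\end{equation}
Quantities involving the inverse of a random matrix are defined arbitrarily when that matrix is singular. The probability of this will tend to zero.

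Equation (3.2) in PP prints the argument of the kernel as $t-s$, which we read as $t\Delta-s$. The two agree when $\Delta=1$, as in the example above. For other increments the printed form cannot be meant. If $\Delta>1$, the argument eventually leaves the domain $\R^+$ of the kernel. If $\Delta<1$, the nonconstant regressors tend to zero and the matrix $M$ below is singular.

The population quantities are
\begin{equation}
\label{defM}
M=\lim_{t\to\infty}\E[x_tx_t'],\qquad
\theta_\Delta=M^{-1}\lim_{t\to\infty}\E[x_ty_t],\qquad
u_t=y_t-x_t'\theta_\Delta,
\end{equation}
and
\begin{equation}
\label{defD}
V=\lim_{T\to\infty}\var\Big(T^{-1/2}\sum_{t=1}^Tx_tu_t\Big),\qquad D=\Delta\,M^{-1}VM^{-1}.
\end{equation}
The matrix used in PP, which we call $D_{\mathrm{PP}}$, has $\theta^*$ in place of $\theta_\Delta$ and the factor $\Delta^{-1}$ in place of $\Delta$.

We now define the second estimator. Integrating (\ref{intensity}) over a bin gives the exact relation
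\begin{equation}
\label{exact}
y_t=\widetilde x_t'\theta^*+\varepsilon_t,\qquad
\widetilde x_t=\int_{I_t}(1,R_s')'\,ds,\qquad
\varepsilon_t=A_{t\Delta}-A_{(t-1)\Delta}.
\end{equation}
The first component of $\widetilde x_t$ is $\Delta$. Since $dR_{s,k}=-b_kR_{s,k}\,ds+dN_s$, the others are
\begin{equation}
\label{xtilde}
\widetilde x_{t,k}=\big(y_t-R_{t\Delta,k}+R_{(t-1)\Delta,k}\big)/b_k .
\end{equation}
The regressor $\widetilde x_t$ depends on the events inside the bin, so we use $z_t=(1,R_{(t-1)\Delta}')'$ as an instrument. Regressing $\widetilde x_t$ on $z_t$, and then $y_t$ on the fitted values, yields
\begin{equation}
\label{deftwo}
\widetilde\theta_T=\Big(\sum_{t=1}^Tz_t\widetilde x_t'\Big)^{-1}\sum_{t=1}^Tz_ty_t .
\end{equation}
Its population quantities are
\begin{equation}
\label{defJ}
J=\lim_{t\to\infty}\E[z_t\widetilde x_t'],\qquad
W=\lim_{t\to\infty}\E[\varepsilon_t^2z_tz_t'],\qquad
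\widetilde D=\Delta\,J^{-1}W(J^{-1})'.
\end{equation}
We obtain $\widetilde D_T$ from $\widetilde D$ by substituting $T^{-1}\sum_{t\le T}z_t\widetilde x_t'$ for $J$ and $T^{-1}\sum_{t\le T}(y_t-\widetilde x_t'\widetilde\theta_T)^2z_tz_t'$ for $W$.

\section{Asymptotic theorems}
\label{sectheory}

We need one condition. It is what Condition 1 in PP requires of the true parameter.

\begin{condition}
\label{cond}
The numbers $\nu^*$, $\alpha_k^*$ and $b_k$ are positive, the rates $b_k$ are distinct, and $\rho=\sum_{k=1}^{n_h}\alpha_k^*/b_k<1$.
\end{condition}

We write $\Lambda=\nu^*/(1-\rho)$ for the long-run event rate and $\xi$ for a standard normal vector in $\R^n$. Limits are taken as $T\to\infty$ with $\Delta$ fixed. Our first theorem is the corrected form of Theorem 4.1 in PP.

\begin{theorem}[Central limit theorem]
\label{thclt}
Suppose that Condition \ref{cond} holds and let $\Delta>0$. The limits in (\ref{defM}) and (\ref{defD}) exist, the matrices $M$ and $V$ are positive definite, and
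\[
D^{-1/2}\sqrt{T\Delta}\,(\widehat\theta_T-\theta_\Delta)\cvd\xi .
\]
\end{theorem}

The next result shows that the correction is necessary. It involves the function
\[
\delta(\Delta)=\Delta-1+\sum_{k=1}^{n_h}\frac{\alpha_k^*}{b_k}e^{-b_k\Delta}.
\]

\begin{proposition}[Inconsistency]
\label{propbias}
Suppose that Condition \ref{cond} holds.
\begin{enumerate}
\item[(i)] We have $\lim_t\E[y_t-x_t'\theta^*]=\Lambda\,\delta(\Delta)$. The function $\delta$ has exactly one positive zero $\Delta_0$, and $\Delta_0<1$.
\item[(ii)] If $\Delta\ne\Delta_0$, then $\widehat\theta_T\cvp\theta_\Delta\neq\theta^*$.
\item[(iii)] There is no $\Delta>0$ for which $D_{\mathrm{PP}}^{-1/2}\sqrt{T\Delta}\,(\widehat\theta_T-\theta^*)\cvd\xi$.
\end{enumerate}
\end{proposition}

Part (i) locates the gap in PP. Their Lemma C.11, applied to the intercept, says that the stationary regression error is a mixingale. A mixingale has mean zero, whereas this error has mean $\Lambda\delta(\Delta)$. Minimizing the sum of squares over a set $\Theta$ with $\theta^*$ in its interior does not help. A consistent minimizer would be an interior point, and hence equal to (\ref{defols}), with probability tending to one.

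The last theorem recovers the true parameter without any further assumption.

\begin{theorem}[Central limit theorem at the true parameter]
\label{thtwo}
Suppose that Condition \ref{cond} holds and let $\Delta>0$. The limits in (\ref{defJ}) exist, $J$ is invertible, $W$ is positive definite, and
\[
\widetilde D^{-1/2}\sqrt{T\Delta}\,(\widetilde\theta_T-\theta^*)\cvd\xi .
\]
Moreover, $\widetilde D_T\cvp\widetilde D$, so the same limit holds with $\widetilde D_T$ in place of $\widetilde D$.
\end{theorem}

\section{Practical implementation}
\label{secimplementation}

The numerical work in PP uses a regression different from (\ref{defols}). In their Section 5, the response is $y_t/\Delta$, and the regressors are a constant and
\[
H_{t,k}=\sum_{j<t}y_j\,e^{-b_k\Delta(t-j)},\qquad k=1,\ldots,n_h .
\]
The recursion printed there computes $e^{b_k\Delta}H_{t,k}$ instead. One might hope that the theorem of PP holds for one of these two regressions. It holds for neither.

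\begin{proposition}
\label{propimpl}
Suppose that Condition \ref{cond} holds, let $\Delta>0$, and let $\Theta\subset\R^n$ have $\theta^*$ in its interior. For either choice of regressors, no sequence of least squares minimizers over $\Theta$ converges in probability to $\theta^*$.
\end{proposition}

Here the limiting mean error, computed in (\ref{meanimpl}) below, is only of order $\Delta$ as $\Delta\to0$. This is in line with the simulations in Appendix A.2 of PP, where a nominal $5\%$ test rejects a true hypothesis in $4.85\%$, $5.40\%$ and $13.35\%$ of the samples as the increment grows. The estimator (\ref{deftwo}) does not need a small increment. By (\ref{defx}) and (\ref{xtilde}), it is computed from one pass over the event times and one linear system of size $n$.

\section{Conclusion}
\label{secconclusion}

The least squares estimator of PP is asymptotically normal for every time increment, but in general around a value other than the true parameter. A two-stage estimator has the correct center and comes with a consistent variance estimator. Both results follow from one martingale decomposition. We have not studied estimated decay rates, or the estimator of the long-run variance $V$ proposed in PP.

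\begin{thebibliography}{99}
\small

\bibitem[Assefa and Keller-Ressel(2025)]{assefa}
Assefa, J. and Keller-Ressel, M. (2025). Moments of generalized fractional polynomial processes. arXiv:2501.13854.

\bibitem[Bacry et al.(2020)]{bacry}
Bacry, E., Bompaire, M., Ga\"iffas, S. and Muzy, J.-F. (2020). Sparse and low-rank multivariate Hawkes processes. \emph{J. Mach. Learn. Res.} 21(50), 1--32.

\bibitem[Bibby and S{\o}rensen(1995)]{bibby}
Bibby, B. M. and S{\o}rensen, M. (1995). Martingale estimation functions for discretely observed diffusion processes. \emph{Bernoulli} 1, 17--39.

\bibitem[Cheysson and Lang(2022)]{cheysson}
Cheysson, F. and Lang, G. (2022). Spectral estimation of Hawkes processes from count data. \emph{Ann. Statist.} 50, 1722--1746.

\bibitem[Clinet and Yoshida(2017)]{clinet}
Clinet, S. and Yoshida, N. (2017). Statistical inference for ergodic point processes and application to limit order book. \emph{Stochastic Process. Appl.} 127, 1800--1839.

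\bibitem[Cuchiero et al.(2012)]{cuchiero}
Cuchiero, C., Keller-Ressel, M. and Teichmann, J. (2012). Polynomial processes and their applications to mathematical finance. \emph{Finance Stoch.} 16, 711--740.

\bibitem[Da Fonseca and Zaatour(2014)]{dafonseca}
Da Fonseca, J. and Zaatour, R. (2014). Hawkes process: fast calibration, application to trade clustering, and diffusive limit. \emph{J. Futures Markets} 34, 548--579.

\bibitem[Daley and Vere-Jones(2003)]{daley}
Daley, D. J. and Vere-Jones, D. (2003). \emph{An Introduction to the Theory of Point Processes}, Vol. I, 2nd ed. Springer.

\bibitem[Davis and Kresin(2026)]{davis}
Davis, L. and Kresin, C. (2026). Optimal estimating equations for compact-memory Hawkes processes. arXiv:2606.22730.

\bibitem[Daw and Pender(2019)]{daw}
Daw, A. and Pender, J. (2019). Matrix calculations for moments of Markov processes. arXiv:1909.03320.

\bibitem[Errais et al.(2010)]{errais}
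Errais, E., Giesecke, K. and Goldberg, L. R. (2010). Affine point processes and portfolio credit risk. \emph{SIAM J. Financial Math.} 1, 642--665.

\bibitem[Gordin and Lif\v{s}ic(1978)]{gordin}
Gordin, M. I. and Lif\v{s}ic, B. A. (1978). The central limit theorem for stationary Markov processes. \emph{Soviet Math. Dokl.} 19, 392--394.

\bibitem[Hall and Heyde(1980)]{hall}
Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

\bibitem[Hansen et al.(2015)]{hansen}
Hansen, N. R., Reynaud-Bouret, P. and Rivoirard, V. (2015). Lasso and probabilistic inequalities for multivariate point processes. \emph{Bernoulli} 21, 83--143.

\bibitem[Hawkes(1971)]{hawkes}
Hawkes, A. G. (1971). Spectra of some self-exciting and mutually exciting point processes. \emph{Biometrika} 58, 83--90.

\bibitem[Kirchner(2017)]{kirchner}
Kirchner, M. (2017). An estimation procedure for the Hawkes process. \emph{Quant. Finance} 17, 571--595.

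\bibitem[Poignard and Potiron(2026)]{pp}
Poignard, B. and Potiron, Y. (2026). Parametric estimation of Hawkes processes based on ordinary least squares. arXiv:2609.03696.

\bibitem[Reynaud-Bouret and Schbath(2010)]{reynaud}
Reynaud-Bouret, P. and Schbath, S. (2010). Adaptive estimation for Hawkes processes; application to genome analysis. \emph{Ann. Statist.} 38, 2781--2822.

\bibitem[White(1980)]{white1980}
White, H. (1980). Using least squares to approximate unknown regression functions. \emph{Internat. Econom. Rev.} 21, 149--170.

\bibitem[White(2001)]{white2001}
White, H. (2001). \emph{Asymptotic Theory for Econometricians}, revised ed. Academic Press.

\bibitem[Zhang et al.(2015)]{zhang}
Zhang, X., Blanchet, J., Giesecke, K. and Glynn, P. W. (2015). Affine point processes: approximation and efficient simulation. \emph{Math. Oper. Res.} 40, 797--819.

\end{thebibliography}

\appendix

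\section{Proofs}
\label{secproofs}

Condition \ref{cond} is in force throughout, and we write $\nu,\alpha$ for $\nu^*,\alpha^*$. Besides stochastic integration against $A$, we use two textbook results.

\begin{enumerate}
\item[(F1)] \emph{Martingale central limit theorem} (a special case of Corollary 3.1 in \citealp{hall}). Let $d_t$ be martingale differences for a filtration $\{\mathcal H_t\}$, with $\sup_t\E[d_t^4]<\infty$. If $T^{-1}\sum_{t\le T}\E[d_t^2\mid\mathcal H_{t-1}]\cvp\sigma^2$ for a constant $\sigma^2\ge0$, then $T^{-1/2}\sum_{t\le T}d_t\cvd\mathcal N(0,\sigma^2)$.

\item[(F2)] \emph{Likelihood of a point process} (Proposition 7.2.III in \citealp{daley}). Given the past before a bounded interval $I$, the density for having exactly $j$ events in $I$, at times $s_1<\cdots<s_j$, is $\lambda_{s_1}\cdots\lambda_{s_j}\exp(-\int_I\lambda_s\,ds)$, with $\lambda$ evaluated along that path.
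\end{enumerate}

We begin with the moments. Let $\one=(1,\ldots,1)'\in\R^{n_h}$ and $B=\one\alpha'-\operatorname{diag}(b_1,\ldots,b_{n_h})$. For a polynomial $f(r,y)$ on $\R^{n_h}\times\R$, set
\[
Lf(r,y)=-\sum_kb_kr_k\,\partial_{r_k}f(r,y)+(\nu+\alpha'r)\big(f(r+\one,y+1)-f(r,y)\big).
\]
The operator $L$ does not raise the degree, so $e^{sL}f$ is defined by the exponential of a finite matrix. It also preserves the polynomials in $r$ alone.

\begin{lemma}[moments]
\label{lemmoment}
(i) Each $N_s$ has finite moments of all orders. For every polynomial $f$ and all $a,s\geq0$,
\[
\E\big[f(R_{a+s},N_{a+s}-N_a)\mid\F_a\big]=(e^{sL}f)(R_a,0).
\]
(ii) The eigenvalues of $B$ have negative real parts. For every polynomial $p(r)$, there is a constant $c$ such that the coefficients of $e^{sL}p-c$ tend to zero exponentially fast as $s\to\infty$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lemmoment}]
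(i) Since $0\le R_{s,k}\le N_s$, we have $\lambda_s\le C(1+N_{s-})$. For an integer $m\geq1$, a jump of $(1+N)^m$ at time $s$ is at most $2^m(1+N_{s-})^{m-1}$. If $\tau_j$ is the time of the $j$th event, it follows that
\[
\E[(1+N_{s\wedge\tau_j})^m]\le1+2^mC\int_0^s\E[(1+N_{a\wedge\tau_j})^m]\,da .
\]
Gronwall's lemma and monotone convergence give $\E[(1+N_s)^m]<\infty$.

Put $Y_s=(R_{a+s},N_{a+s}-N_a)$. By the chain rule between events, $f(Y_s)-f(Y_0)-\int_0^sLf(Y_v)\,dv$ is the integral against $A$ of a predictable process bounded by a polynomial in $N$. By the moment bound, it is a martingale. Let $\mathbf f$ be the vector of monomials of degree at most $\deg f$, and write $L\mathbf f=K\mathbf f$ for a matrix $K$. For $F\in\F_a$, the function $\beta(s)=\E[1_F\mathbf f(Y_s)]$ then satisfies $\beta(s)=\beta(0)+\int_0^sK\beta(v)\,dv$. Hence $\beta(s)=e^{sK}\beta(0)$, which is the claim.

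(ii) Suppose that $Bv=\gamma v$ with $v\ne0$ and $\operatorname{Re}\gamma\ge0$. Then $v_k=\alpha'v/(\gamma+b_k)$. Thus $\alpha'v\neq0$ and $1=|\sum_k\alpha_k/(\gamma+b_k)|\le\rho$, a contradiction. In particular, $e^{sB}\to0$.

If $p$ is homogeneous of degree $m\ge1$, then $Lp=(Br)'\nabla p$ plus terms of lower degree. So $L$ is block triangular with respect to the degree, and its $m$th diagonal block is $p\mapsto(Br)'\nabla p$. The exponential of $s$ times this block is $p\mapsto p(e^{sB}\,\cdot)$, which tends to zero. The eigenvalues of the block therefore have negative real parts. The remaining block is that of the constants, on which $L$ vanishes. Consequently, on polynomials in $r$ of bounded degree, $0$ is an algebraically simple eigenvalue of $L$, its eigenvectors are the constants, and all other eigenvalues have negative real parts. This proves (ii).
\end{proof}

We next name the class of sequences to which the limit theorems apply. Let $w_t=(y_t,x_{t,1},\ldots,x_{t,n_h})'\in\R^n$.

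\begin{definition}[polynomial series]
A \emph{polynomial series} is a sequence $g_t=g(R_{(t-1)\Delta},w_t)$, where $g(r,w)$ is a real polynomial that does not depend on $t$.
\end{definition}

By (\ref{defx}), these are exactly the fixed polynomials in $R_{(t-1)\Delta}$, $R_{t\Delta}$ and $y_t$. They are closed under sums and products. By (\ref{exact}) and (\ref{xtilde}), they include $y_t$, $\varepsilon_t$ and the components of $x_t$, $\widetilde x_t$ and $z_t$. The following lemma is the core of the paper.

\begin{lemma}[limit theorems]
\label{lemlimit}
For every polynomial series $g_t$, the limit $\mu(g)=\lim_t\E[g_t]$ exists and is finite, and there is a polynomial $q$ such that
\begin{equation}
\label{decomp}
d_t=g_t-\mu(g)+q(R_{t\Delta})-q(R_{(t-1)\Delta})
\end{equation}
is a martingale difference sequence for $\{\F_{t\Delta}\}$. Moreover,
\[
\frac1T\sum_{t=1}^Tg_t\cvp\mu(g),\qquad
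\frac1T\var\Big(\sum_{t=1}^Tg_t\Big)\to\mu(d^2),\qquad
\frac1{\sqrt T}\sum_{t=1}^T\big(g_t-\mu(g)\big)\cvd\mathcal N\big(0,\mu(d^2)\big).
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lemlimit}]
By Lemma \ref{lemmoment} (i), $\E[g_t\mid\F_{(t-1)\Delta}]=p(R_{(t-1)\Delta})$ for a polynomial $p$ that does not depend on $t$. Hence $\E[g_t]=(e^{(t-1)\Delta L}p)(0)$. This converges to the constant $c$ of Lemma \ref{lemmoment} (ii), so $\mu(g)=c$. By the same lemma, the series
\[
q=\sum_{j\ge0}\big(e^{j\Delta L}p-\mu(g)\big)
\]
converges to a polynomial, and $q-e^{\Delta L}q=p-\mu(g)$. This identity says that $\E[d_t\mid\F_{(t-1)\Delta}]=0$.

Even powers of a polynomial series are polynomial series, so their expectations converge. Thus every polynomial series is bounded in every $L^m$. This applies to $d_t$ and to $q(R_{t\Delta})$. Summing (\ref{decomp}) gives
\begin{equation}
\label{telescope}
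\sum_{t=1}^T\big(g_t-\mu(g)\big)=\sum_{t=1}^Td_t+q(0)-q(R_{T\Delta}).
\end{equation}
The last two terms are bounded in $L^2$, and $T^{-1}\E[(\sum_{t\le T}d_t)^2]=T^{-1}\sum_{t\le T}\E[d_t^2]\to\mu(d^2)$. This proves the first two limits for every polynomial series.

Finally, $\E[d_t^2\mid\F_{(t-1)\Delta}]$ is itself a polynomial series, with limiting mean $\mu(d^2)$. By the first limit, its averages converge in probability to $\mu(d^2)$. The third limit now follows from (F1) and (\ref{telescope}).
\end{proof}

We apply $\mu$ to vectors and matrices entry by entry. All the positivity statements will come from the next lemma.

\begin{lemma}[positivity]
\label{lempos}
Let $g_t$ be a polynomial series such that $g(r,\cdot)$ is a nonzero polynomial for every $r\in(\R^+)^{n_h}$. Then $\mu(g^2)>0$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lempos}]
Let $\varphi(a)=(1,e^{-b_1a},\ldots,e^{-b_{n_h}a})'$, so that $w_t$ is the sum of $\varphi(t\Delta-s)$ over the event times $s\in I_t$. The numbers $0,b_1,\ldots,b_{n_h}$ are distinct, so the components of $\varphi$ are linearly independent on $(0,\Delta)$. Hence $\varphi((0,\Delta))$ contains a basis of $\R^n$. A nonzero polynomial cannot vanish at all the combinations of a basis with positive integer coefficients. So, for each $r$, at least one of the continuous integrands in
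\[
\psi(r)=\sum_{j\ge1}\frac{\nu^j}{j!}\,e^{-\Delta(\nu+\alpha'r+j\alpha'\one)}\int_{(0,\Delta)^j}g\big(r,\varphi(a_1)+\cdots+\varphi(a_j)\big)^2\,da_1\cdots da_j
\]
is not identically zero, and $\psi(r)>0$. Being a sum of nonnegative continuous functions, $\psi$ is lower semicontinuous. It is therefore bounded away from zero on compact subsets of $(\R^+)^{n_h}$.

If $R_{(t-1)\Delta}=r$ and $I_t$ contains $j$ events, then $\nu\le\lambda_s\le\nu+\alpha'r+j\alpha'\one$ on $I_t$. By (F2), we get $\E[g_t^2\mid\F_{(t-1)\Delta}]\ge\psi(R_{(t-1)\Delta})$. As $R_{(t-1)\Delta}$ is bounded in $L^1$, some compact set $\mathcal K\subset(\R^+)^{n_h}$ contains it with probability at least $1/2$ for every $t$. Thus $\mu(g^2)\ge\frac12\inf_{\mathcal K}\psi>0$.
\end{proof}

We can now prove the central limit theorem.

\begin{proof}[Proof of Theorem \ref{thclt}]
Let $v\in\R^n$ be nonzero. The limits in (\ref{defM}) exist by Lemma \ref{lemlimit}. Since $v'x_t$ is a nonzero affine function of $w_t$, Lemma \ref{lempos} gives $v'Mv>0$.

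Apply Lemma \ref{lemlimit} to $g_t=(v'x_t)(y_t-x_t'\theta_\Delta)$, for which $\mu(g)=0$ by the definition of $\theta_\Delta$. By polarization and the Cram\'er--Wold device, the limit $V$ exists, $v'Vv=\mu(d^2)$, and $T^{-1/2}\sum_{t\le T}x_tu_t\cvd\mathcal N(0,V)$.

View $d_t$ as a polynomial in $R_{(t-1)\Delta}$ and $w_t$. By (\ref{defx}), the two terms of (\ref{decomp}) that contain $q$ do not involve the coordinate $y_t$. So the coefficient of $y_t$ in $d_t$ is the nonzero polynomial $v'x_t$, whatever the value of $R_{(t-1)\Delta}$. Lemma \ref{lempos} gives $v'Vv>0$.

Finally, $T^{-1}\sum_{t\le T}x_tx_t'\cvp M$ by Lemma \ref{lemlimit}. With probability tending to one,
\[
\sqrt{T\Delta}\,(\widehat\theta_T-\theta_\Delta)=\sqrt\Delta\,\Big(\frac1T\sum_{t=1}^Tx_tx_t'\Big)^{-1}\frac1{\sqrt T}\sum_{t=1}^Tx_tu_t ,
\]
and the right side converges in distribution to $\mathcal N(0,D)$ by Slutsky's theorem.
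\end{proof}

The remaining proofs use the first moments. Since $Lr=Br+\nu\one$, Lemma \ref{lemmoment} gives
\begin{equation}
\label{mean}
\E[R_{a+s}\mid\F_a]=\bar r+e^{sB}(R_a-\bar r),\qquad\bar r=(\Lambda/b_1,\ldots,\Lambda/b_{n_h})',
\end{equation}
because $B\bar r=\Lambda(\rho-1)\one=-\nu\one$. Hence $\E[R_s]\to\bar r$ and $\E[\lambda_s]\to\nu+\rho\Lambda=\Lambda$. With (\ref{defx}), we obtain
\begin{equation}
\label{means}
\lim_t\E[y_t]=\Lambda\Delta,\qquad\lim_t\E[x_{t,k}]=\Lambda(1-e^{-b_k\Delta})/b_k .
\end{equation}

\begin{proof}[Proof of Proposition \ref{propbias}]
(i) By (\ref{means}) and $\nu=\Lambda(1-\rho)$,
\[
\mu(y-x'\theta^*)=\Lambda\Big(\Delta-(1-\rho)-\sum_k\frac{\alpha_k}{b_k}(1-e^{-b_k\Delta})\Big)=\Lambda\,\delta(\Delta).
\]
The function $\delta$ is convex, with $\delta(0)=\rho-1<0$ and $\delta(1)>0$. So it has exactly one positive zero, and this zero lies in $(0,1)$.

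(ii) Theorem \ref{thclt} gives $\widehat\theta_T\cvp\theta_\Delta$. The first component of the equation $\mu(xu)=0$ is $\mu(y-x'\theta_\Delta)=0$. By (i), $\theta_\Delta=\theta^*$ forces $\Delta=\Delta_0$.

(iii) If $\theta_\Delta\ne\theta^*$, the norm of $\sqrt{T\Delta}\,(\widehat\theta_T-\theta^*)$ tends to infinity in probability, and this remains true after multiplication by any fixed invertible matrix. If $\theta_\Delta=\theta^*$, then $\Delta=\Delta_0<1$ and $D_{\mathrm{PP}}=\Delta_0^{-2}D$. By Theorem \ref{thclt}, the limit is then $\Delta_0\xi$, which is not standard normal.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thtwo}]
The limits $J$, $W$ and $Q=\mu(zz')$ exist by Lemma \ref{lemlimit}. For $v=(v_0,\ldots,v_{n_h})'\ne0$, the polynomial series
\[
v'z_{t+1}=v_0+\sum_kv_k\big(e^{-b_k\Delta}R_{(t-1)\Delta,k}+x_{t,k}\big)
\]
satisfies the hypothesis of Lemma \ref{lempos}. So $Q$ is positive definite. Since
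\[
\E[\varepsilon_t^2\mid\F_{(t-1)\Delta}]=\E\Big[\int_{I_t}\lambda_s\,ds\;\Big|\;\F_{(t-1)\Delta}\Big]\ge\nu\Delta ,
\]
we have $v'Wv\ge\nu\Delta\,v'Qv>0$.

By (\ref{mean}), $\E[\widetilde x_t\mid\F_{(t-1)\Delta}]=Gz_t$, where $G$ is a constant block triangular matrix with diagonal blocks $\Delta$ and $B^{-1}(e^{\Delta B}-\mathrm{Id})$. Both blocks are invertible, by Lemma \ref{lemmoment} (ii). Hence $J=QG'$ is invertible.

The components of $z_t\varepsilon_t$ are polynomial series and martingale differences. They have mean zero, and $\var(T^{-1/2}\sum_{t\le T}z_t\varepsilon_t)=T^{-1}\sum_{t\le T}\E[\varepsilon_t^2z_tz_t']\to W$. Lemma \ref{lemlimit} and the Cram\'er--Wold device give $T^{-1/2}\sum_{t\le T}z_t\varepsilon_t\cvd\mathcal N(0,W)$, and also $T^{-1}\sum_{t\le T}z_t\widetilde x_t'\cvp J$. By (\ref{exact}), with probability tending to one,
\[
\sqrt{T\Delta}\,(\widetilde\theta_T-\theta^*)=\sqrt\Delta\,\Big(\frac1T\sum_{t=1}^Tz_t\widetilde x_t'\Big)^{-1}\frac1{\sqrt T}\sum_{t=1}^Tz_t\varepsilon_t ,
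\]
and the right side converges in distribution to $\mathcal N(0,\widetilde D)$.

Finally, each entry of $T^{-1}\sum_{t\le T}(y_t-\widetilde x_t'\theta)^2z_tz_t'$ is a quadratic function of $\theta$ whose coefficients are averages of polynomial series. These coefficients converge in probability by Lemma \ref{lemlimit}, and $\widetilde\theta_T\cvp\theta^*$. So the matrix at $\theta=\widetilde\theta_T$ converges in probability to $W$, and $\widetilde D_T\cvp\widetilde D$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{propimpl}]
We have $H_{1,k}=0$ and $e^{b_k\Delta}H_{t+1,k}=H_{t,k}+y_t$. Summing over $t$ gives
\[
(e^{b_k\Delta}-1)\sum_{t=1}^TH_{t,k}=\sum_{t=1}^Ty_t-e^{b_k\Delta}H_{T+1,k}.
\]
The last term is bounded in $L^1$, because $\sup_t\E[y_t]<\infty$. By Lemma \ref{lemlimit} and (\ref{means}), the average of the $k$th regressor converges in probability to $\Lambda\kappa_k$. Here $\kappa_k=\Delta/(e^{b_k\Delta}-1)<1/b_k$ for the regressors $H_{t,k}$, and $\kappa_k=\Delta/(1-e^{-b_k\Delta})>1/b_k$ for the regressors $e^{b_k\Delta}H_{t,k}$.

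Suppose that a sequence of minimizers converges in probability to $\theta^*$. With probability tending to one, the minimizer is interior to $\Theta$, and the normal equation for the intercept makes the average residual zero. But the average residual converges in probability to
\begin{equation}
\label{meanimpl}
\Lambda-\nu-\Lambda\sum_k\alpha_k\kappa_k=\Lambda\sum_k\alpha_k\Big(\frac1{b_k}-\kappa_k\Big).
\end{equation}
This number is positive in the first case and negative in the second, a contradiction.
\end{proof}

\end{document}
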